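# Residual degrees of freedom for regression with undetectable factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test whether a gene is associated with a covariate in the presence of latent factors, one needs the error variance of that gene. The usual estimate removes the leading principal components and divides the residual sum of squares by a count of degrees of freedom. A factor below the spectral phase transition escapes this procedure, and its contribution is mistaken for error. We ask how many residual degrees of freedom the gene really has, meaning the largest $\nu$ for which its error variance can be estimated as precisely as from a $\chi^2_\nu$ variable. For $n$ subjects, proportionally many genes and $r$ factors, the asymptotic answer at generic parameter values is $\nu=n\prod_k(\theta_k\phi_k)^2$. Here the $\theta_k$ are the factor strengths and the $\phi_k$ solve an explicit algebraic equation. We give an estimator that attains this value and prove that none does better. The formula is positive below the phase transition and analytic across it. Consistent estimation fails only when the strengths fall to order $n^{-1/(4r)}$ times the critical value. Below that scale, no conservative estimator improves in the worst case on ignoring the factors.

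## 1. Introduction

Perry and Pillai (2013) analyze the AGEMAP experiment, in which about 18,000 expression levels are recorded for each of 39 mice and then tested for association with age. Their model adds $r$ latent factors to a multivariate regression, with scores orthogonal to the observed covariates. The estimated age effect for a response is normal, and its variance is a known multiple of the error variance $\sigma^2$ of that response. The test therefore depends on estimating $\sigma^2$ from the regression residuals.

A change of basis removes the covariates (their Section 2). Write $y\in\mathbb R^n$ for the response under test and $A\in\mathbb R^{n\times m}$ for the other responses. We consider the model
$$
y=\eta+\sigma\varepsilon,\qquad A=\Theta+E,\qquad \operatorname{rank}\Theta=r,\qquad \eta\in\operatorname{col}(\Theta).\tag{1.1}
$$
The means $\eta$ and $\Theta$ are fixed and unknown, and the entries of $\varepsilon$ and $E$ are independent standard normal variables. The last condition says that every factor acting on $y$ also acts on the other responses. In Section 5 the other responses are allowed unknown, unequal error variances.

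Put $h=\sqrt{m/n}$, and define the *strengths* $\theta_1\ge\dots\ge\theta_r$ and *weights* $w_k$ by
$$
\Theta\Theta^T/n=h\sum_{k=1}^r\theta_ku_ku_k^T,\qquad w_k=(u_k^T\eta)^2/n,
$$
where $U=[u_1\cdots u_r]$ has orthonormal columns. Throughout, $r$ is fixed and $h$ tends to a limit in $(0,\infty)$. The parameters $(\sigma^2,w,\theta)$ may depend on $n$, and in limiting formulas the symbols denote their limits.

### 1.1 The problem

The phase transition occurs at $\theta_k=1$. Below it, the leading principal components of $A$ are asymptotically orthogonal to $u_k$. For a factor below the transition, Perry and Pillai conjecture a degrees of freedom term whose leading part is negative and equal in size to the factor's entire contribution to the response. Thus the contribution stays in the residual sum of squares, the variance estimate is inflated, and the test loses power. Is this a limitation of principal components or of the data?

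To pose the question without reference to a method, we measure degrees of freedom by precision, as Satterthwaite (1946) did. An estimator *has $\nu$ residual degrees of freedom* if
$$
\sqrt{\nu/2}\,(\hat\sigma^2/\sigma^2-1)\Rightarrow\mathcal N(0,1).\tag{1.2}
$$
If the factor scores were observed, $\nu$ would be $n-r$. We seek the best $\nu$ when they are latent.

### 1.2 Previous work

Gollob (1968) and Mandel (1971) gave the classical degrees of freedom rules for estimated factors. Perry and Pillai refined these to depend on the response, assuming a common error variance in their theory. All three concern the mean of the least squares residual sum of squares. Three later lines of work are close to our question.

- **Error variances in factor models.** With pervasive factors, an individual variance can be estimated as though the scores were known (Bai and Li, 2012; see also Wang et al., 2017). With factors of bounded strength, a variance common to all responses can be estimated by pooling (Passemier, Li and Yao, 2017). Neither result covers an individual variance under factors of bounded strength.

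- **Weak factors.** The transition is described by Baik, Ben Arous and Péché (2005), Benaych-Georges and Nadakuditi (2012) and Onatski (2012). In the spiked covariance model, the eigenvalues cannot consistently detect a subcritical factor (Onatski, Moreira and Hallin, 2013). Bykhovskaya, Gorin and Sodin (2025) give confidence intervals for a strength that remain valid near the transition.

- **Quadratic forms.** Noiry (2021) shows that the spectral measure in the direction of a spike depends on its strength even below the transition. Bai, Miao and Pan (2007) prove central limit theorems for directional spectral measures. Dicker (2014) and Kong and Valiant (2018) use related statistics to estimate the error of the best linear predictor of a response. That error exceeds $\sigma^2$ in a factor model, because the predictors measure the factors with noise.

Recovering a communality from products of covariances goes back to Spearman (1927). The moment comparisons in Section 4 follow those for finite mixtures in Wu and Yang (2020).

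### 1.3 Our contribution

We show that the optimal number of residual degrees of freedom is
$$
\nu=n\rho^2,\qquad \rho=\prod_{k=1}^r\theta_k\phi_k,\tag{1.3}
$$
where $\phi_1,\dots,\phi_r$ are the roots in $(0,1)$ of
$$
\sigma^2+\sum_{k=1}^r\frac{w_k(1+\theta_k/h)}{(1-\theta_kt)(1-\theta_k/t)}=0.\tag{1.4}
$$
The factors may lie above, below or at the transition. For example, take $m=n$ and one exactly critical factor with $w_1=\sigma^2/4$. Then $\nu=n/4$.

We also find the minimax rate when the strengths are allowed to be as small as $\vartheta$. The relative error is of order $\min(1,n^{-1/2}\vartheta^{-2r})$. The threshold for adjusting a response is therefore $n^{-1/4}$ times the spectral threshold with one factor, $n^{-1/8}$ times it with two, and so on. To our knowledge, both (1.3) and this threshold are new.

Section 2 reduces the problem to fitting a rational function. Section 3 proves that (1.3) is attainable and optimal. Section 4 treats vanishing strengths, Section 5 treats unequal variances, and Section 6 discusses the scope of the results.

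## 2. Reduction to a Rational Function

Let $B=AA^T/n$ and
$$
z(t)=1+h^2+h(t+1/t),\qquad \gamma(t)=t/(h+t).
$$
The map $z$ takes $(0,1)$ onto the half-line to the right of the noise edge $(1+h)^2$. We work with the statistic
$$
Q(t)=\frac{y^T\{z(t)-B\}^{-1}y}{n\gamma(t)}=\frac1n\,y^T\{1+ht-\gamma(t)B\}^{-1}y .
$$
It estimates
$$
q(t)=\sigma^2+\sum_k\frac{w_k}{1-\theta_kt},
$$
whose value at infinity is $\sigma^2$. The fluctuations are described by the kernel
$$
\kappa(t,s)=\sigma^2+\sum_k\frac{w_k(1+\theta_k/h)\,ts}{(1-\theta_kt)(1-\theta_ks)} .
$$

Put $\hat a=U^Ty/\sqrt n$ and $\hat T=(U^TBU-h^2I)/h$. These are not observable. With suitable signs for the $u_k$, they satisfy
$$
\hat a_k=\sqrt{w_k}+O_P(n^{-1/2}),\qquad \hat T=\operatorname{diag}(\theta_k)+O_P(n^{-1/2}).\tag{2.1}
$$

**Lemma 2.1.** *Suppose $(\sigma^2,w,\theta)$ converges, with zero coordinates allowed. Let $\mathcal D$ be a finite union of sufficiently small closed complex discs, centered at points of $[0,1)$ other than the limits of the $1/\theta_k$. With probability tending to one, $1+ht-\gamma(t)B$ is invertible for all $t\in\mathcal D$. Moreover,*
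$$
Q(t)=\sigma^2+\hat a^T(I-t\hat T)^{-1}\hat a+n^{-1/2}\xi_n(t),\tag{2.2}
$$
*where $\xi_n$ converges in law, in the uniform norm on $\mathcal D$, to a centered Gaussian analytic process $\xi$. This process is real on the real axis, and*
$$
\mathbb E\,\xi(t)\xi(s)=\frac{2\kappa(t,s)^2}{1-ts}.
$$

The proof is in the Appendix. We record two consequences. First, by Cauchy's formula, the Taylor coefficients of $Q$ and $q$ at zero satisfy
$$
Q_j=q_j+O_P(n^{-1/2}),\qquad q_j=\sigma^2\mathbf 1\{j=0\}+\sum_kw_k\theta_k^j.\tag{2.3}
$$
Second, $Q_j=y^Tp_j(B)y/n$ for a polynomial $p_j$ of degree exactly $j$, and $\|B\|$ is bounded by a constant with probability tending to one. Polynomial approximation then gives the following.

**Corollary 2.2.** *For continuous $g$, the form $y^Tg(B)y/n$ converges in probability to a constant determined by $g$ and the limiting parameters.*

## 3. Degrees of Freedom

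Call $(\sigma^2,w,\theta)$ *regular* if its coordinates are positive and the numbers $\theta_k+1/\theta_k$ are distinct. A strength equal to one is allowed. Put
$$
\Lambda=\operatorname{diag}\{z(\theta_k)\},\qquad b_k=\{w_k(h+\theta_k)/\theta_k\}^{1/2}.\tag{3.1}
$$
At a regular point, the eigenvalues of $\Lambda+bb^T/\sigma^2$ strictly interlace those of $\Lambda$ from above. They can therefore be written as $z(\phi_k)$, with distinct $\phi_k\in(0,1)$, none equal to any $1/\theta_l$.

Since $z(\theta)-z(t)=h(1-\theta t)(1-\theta/t)/\theta$, the matrix determinant lemma gives
$$
\kappa(t,1/t)=\sigma^2+\sum_k\frac{b_k^2}{z(\theta_k)-z(t)}=\sigma^2\prod_k\frac{z(\phi_k)-z(t)}{z(\theta_k)-z(t)}=W(t)W(1/t),\tag{3.2}
$$
where
$$
W(t)=\sigma\prod_k\Big(\frac{\theta_k}{\phi_k}\Big)^{1/2}\frac{1-\phi_kt}{1-\theta_kt}.
$$
In particular, the $\phi_k$ are the roots in (1.4). Identity (3.2) is the spectral factorization familiar from autoregressions observed with noise.

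### 3.1 An Estimator

Let $D(t)=\prod_k(1-\theta_kt)$, and let $\mathcal D$ consist of small disjoint discs around $0,\phi_1,\dots,\phi_r$. For $g$ analytic on $\mathcal D$, define
$$
\mathcal L_{\theta,\phi}\,g=\frac{1}{\prod_k\theta_k^2}\cdot\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{D(t)^2g(t)}{t\prod_k(t-\phi_k)^2}\,dt .
$$
This is a linear combination of $g(0)$, the $g(\phi_k)$ and the $g'(\phi_k)$. The coefficient of $g(0)$ is $\rho^{-2}$. Moving the contour to infinity shows that
$$
\mathcal L_{\theta,\phi}1=1,\qquad \mathcal L_{\theta,\phi}(p/D^2)=0\quad\text{for polynomials $p$ of degree less than }2r.\tag{3.3}
$$

**Lemma 3.1.** *Suppose the parameters converge to a regular point. Let $\tilde\theta=\theta+O_P(n^{-1/2})$ and $\tilde\phi=\phi+o_P(1)$, possibly depending on the data. Then*
$$
\sqrt n\,(\mathcal L_{\tilde\theta,\tilde\phi}Q-\sigma^2)\Rightarrow\mathcal N(0,V),\qquad V=2\sigma^4/\rho^2 .
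$$

*Proof.* Let $\tilde T=\operatorname{diag}(\tilde\theta_k)$. By (2.1), uniformly on $\mathcal D$,
$$
(I-t\hat T)^{-1}=(I-t\tilde T)^{-1}+t(I-t\tilde T)^{-1}(\hat T-\tilde T)(I-t\tilde T)^{-1}+O_P(n^{-1}).
$$
By (3.3), $\mathcal L_{\tilde\theta,\tilde\phi}$ annihilates every entry of the first two terms. Lemma 2.1 now shows that the limit in law is $\mathcal L\xi$, where $\mathcal L=\mathcal L_{\theta,\phi}$. Its variance is obtained by applying $\mathcal L$ in both variables to $2\kappa(t,s)^2/(1-ts)$.

The functions $D(t)D(s)\{\kappa(t,s)\pm W(t)W(s)\}$ are polynomials of degree at most $r$ in each variable. By (3.2), the one with the minus sign vanishes on $ts=1$, so it is divisible by $1-ts$. Hence
$$
\frac{\kappa(t,s)^2-W(t)^2W(s)^2}{1-ts}
$$
has the form $p(t)/D(t)^2$ with $\deg p<2r$ for each $s$, and $\mathcal L$ annihilates it. Expanding $1/(1-ts)$ in the remaining term, we find that the variance is $2\sum_{j\ge0}\{\mathcal L(t^jW^2)\}^2$.

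Let $\mathcal B(t)=\prod_k(t-\phi_k)/(1-\phi_kt)$, which has modulus one on the unit circle. Then
$$
\mathcal L(t^jW^2)=\frac{\sigma^2}{\rho}\oint_{|t|=1}t^j\,\overline{\mathcal B(t)}^{\,2}\,\frac{dt}{2\pi i\,t}.
$$
The integral is the $j$th Taylor coefficient of $\mathcal B^2$. By Parseval's identity the squares of these coefficients sum to one. ∎

It remains to supply $\tilde\theta$ and $\tilde\phi$. Solve the equations $q_j=Q_j$, $0\le j\le2r$, by Prony's method. That is, take the $\tilde\theta_k$ to be the roots of the monic polynomial $\sum_{j\le r}c_jx^j$ satisfying
$$
\sum_{j=0}^rc_jQ_{i+j}=0,\qquad i=1,\dots,r,
$$
and solve a Vandermonde system for the weights and the variance. For $r=1$ this gives $\tilde\theta_1=Q_2/Q_1$ and $\tilde w_1=Q_1^2/Q_2$. Substitute the results in (1.4) to get $\tilde\phi$, and set
$$
\hat\sigma^2=\mathcal L_{\tilde\theta,\tilde\phi}Q,\qquad \hat\nu=n\prod_k(\tilde\theta_k\tilde\phi_k)^2.\tag{3.4}
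$$
If the preliminary fit is not a regular point, take $\hat\sigma^2=\|y\|^2/n$ and $\hat\nu=n$.

**Theorem 3.2.** *If the parameters converge to a regular point, then $\hat\sigma^2$ satisfies (1.2) with $\nu=n\rho^2$, and $\hat\nu/\nu\to1$ in probability.*

*Proof.* At a regular point the Hankel matrix $(q_{i+j-1})_{i,j\le r}$ is positive definite and the $\theta_k$ are distinct. Prony's solution is therefore a smooth function of the moments near that point. By (2.3), the preliminary estimates have error $O_P(n^{-1/2})$. Apply Lemma 3.1. ∎

**Remark 3.3.** For one factor, $\rho$ is the smaller root of
$$
(1-\rho)(\theta^2-\rho)=\rho\,(w/\sigma^2)(1+\theta/h).
$$
In general $\rho$ is analytic on the regular set, including where $\theta_k=1$, because the eigenvalues $z(\phi_k)$ are simple and exceed $(1+h)^2$. As all strengths tend to infinity, $\nu/n\to1$. As all weights tend to zero, $\nu/n\to\prod_k\min(1,\theta_k^4)$, so the phase transition reappears in that limit.

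### 3.2 Optimality

**Theorem 3.4.** *Fix a regular point, with $V=2\sigma^4/\rho^2$, and a neighborhood $\mathcal U$ of it. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup\ \mathbb E\,\ell\{\sqrt n(\tilde\sigma^2-\sigma^2)\}\ \ge\ \int\ell\,d\mathcal N(0,V).
$$
*The infimum is over all estimators based on $(y,A)$, and the supremum is over models (1.1) with $(\sigma^2,w,\theta)\in\mathcal U$.*

Revealing the factor scores would give only $\nu\le n$. The proof instead reveals a transformation of the scores that depends on the data. It is chosen so that the revealed variable asymptotically drops out of the likelihood ratio.

*Proof.* Constants below may depend on $n$ through $h$. Write $\bar y=y/\sqrt n$.

*Step 1: a prior.* Let $Z\in\mathbb R^{n\times r}$ have columns $Z_k$ and satisfy $0\prec K:=Z^TZ\prec I$. Let $L$ be an $r\times m$ standard normal matrix, and set
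$$
\Theta=Z(I-K)^{-1/2}L,\qquad \eta=\sqrt n\,Zb.\tag{3.5}
$$
Given $Z$, the columns of $A$ are independent $\mathcal N\{0,(I-ZZ^T)^{-1}\}$ vectors.

Take $Z=OK^{1/2}$, where $O$ is a uniformly distributed orthonormal frame and
$$
K=K_0+n^{-1/2}N,\qquad K_0=\operatorname{diag}\{\theta_k/(h+\theta_k)\}.
$$
Here $N$ is an independent Gaussian symmetric matrix with mean $N_0$ and identity covariance for the trace inner product, conditioned on $0\prec K\prec I$. The base model uses $N_0=0$ and $b$ from (3.1). For any bounded $N_0$, the resulting strengths and weights are within $O_P(n^{-1/2})$ of the given ones.

In these coordinates, Lebesgue measure $dZ$ is proportional to $(\det K)^{(n-r-1)/2}dK\,dO$. Let $\varphi$ be the standard normal density on $n\times m$ matrices. The joint density of $(Z,y,A)$ is proportional to
$$
\varphi(A)\exp\{-\tfrac n2\mathcal E+\Psi(K)-\tfrac12\|N-N_0\|_F^2\},\tag{3.6}
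$$
where
$$
\begin{aligned}
\mathcal E&=\operatorname{tr}\Lambda K-\operatorname{tr}Z^TBZ+\|\bar y-Zb\|^2/\sigma^2,\\
\Psi(K)&=\tfrac n2\operatorname{tr}\Lambda K+\tfrac m2\log\det(I-K)-\tfrac{n-r-1}2\log\det K .
\end{aligned}
$$
The matrix $\Lambda$ cancels from (3.6), so any symmetric matrix could be used in its place. The choice (3.1) equals $K_0^{-1}+h^2(I-K_0)^{-1}$, which makes $\nabla\Psi(K_0)=O(1)$. Thus, uniformly for bounded $N$,
$$
\Psi(K)=\Psi(K_0)+\mathcal H(N)+o(1),\tag{3.7}
$$
where $\mathcal H$ is a quadratic form with bounded coefficients.

*Step 2: completing the square.* Rotate $\mathbb R^r$ so that $\Lambda+bb^T/\sigma^2=\operatorname{diag}(\lambda_k)$, with $\lambda_k=z(\phi_k)$. Put $\beta_0=1/\sigma^2$ and $\beta_k=b_k/\sigma^2$ in the new coordinates. No $\beta_k$ vanishes, since no $\lambda_k$ is an eigenvalue of $\Lambda$. We have
$$
\mathcal E=\bar y^TF(B)\bar y+\sum_k\zeta_k^T(\lambda_k-B)\zeta_k,\tag{3.8}
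$$
where
$$
F(x)=\beta_0-\sum_k\frac{\beta_k^2}{\lambda_k-x},\qquad \zeta_k=Z_k-\beta_k(\lambda_k-B)^{-1}\bar y .
$$

*Step 3: the alternatives.* Let $\mathcal L=\mathcal L_{\theta,\phi}$ at the given point. Evaluating residues gives $\mathcal LQ=\bar y^T\psi(B)\bar y$, where
$$
\psi(x)=\rho^{-2}+\sum_k\Big\{\frac{\psi_{1k}}{\lambda_k-x}+\frac{\psi_{2k}}{(\lambda_k-x)^2}\Big\}
$$
for certain real constants $\psi_{1k},\psi_{2k}$. Fix $\tau\in\mathbb R$. Using primes for the alternative, define
$$
\beta_0'=\beta_0-\frac{2\tau}{\rho^2\sqrt n},\qquad \beta_k'=\beta_k+\frac{\tau\psi_{1k}}{\beta_k\sqrt n},\qquad \lambda_k'=\lambda_k-\frac{2\tau\psi_{2k}}{\beta_k^2\sqrt n}.
$$
On compact sets avoiding the $\lambda_k$, there is then a continuous $F_2$ such that
$$
F'=F-2\tau n^{-1/2}\psi+n^{-1}F_2+O(n^{-3/2}).\tag{3.9}
$$
Set $\sigma'^2=1/\beta_0'$, $b_k'=\sigma'^2\beta_k'$ and $\Lambda'=\operatorname{diag}(\lambda_k')-b'b'^T/\sigma'^2$. In particular,
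$$
\sigma'^2=\sigma^2+\tau V/\sqrt n+O(1/n).\tag{3.10}
$$
The alternative model is that of Step 1 with $\sigma'$, $b'$, the same $K_0$, and a bounded mean $N_0'$ to be chosen. Formulas (3.6) and (3.8) hold for it with primes.

*Step 4: transforming the scores.* By Lemma 2.1, under either model the spectrum of $B$ lies, with probability tending to one, in a fixed compact set avoiding the $\lambda_k$. On this event define $Z\mapsto Z'$ by
$$
\zeta_k'=\{(\lambda_k-B)(\lambda_k'-B)^{-1}\}^{1/2}\zeta_k .
$$
The matrix in braces is $I+O(n^{-1/2})$, so its square root exists even when $\lambda_k-B$ is indefinite. Off this event put $Z'=Z$. For fixed data the map is an affine bijection, and on the event it preserves the sum in (3.8).

Let $P_0$ be the base law of $(Z,y,A)$. Let $P_\tau$ be its law when $(Z',y,A)$ follows the alternative model. Apart from a constant, $\log(dP_\tau/dP_0)$ is the sum of three terms. We expand each under both laws. The symbol $c_n$ denotes a deterministic quantity that may change from line to line but is the same under both laws.

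(i) The term from $\mathcal E$ is $-\frac n2\bar y^T(F'-F)(B)\bar y$. By (3.9) and Corollary 2.2, it equals
$$
\tau\Xi_n+c_n+o_P(1),\qquad \Xi_n=\sqrt n(\mathcal LQ-\sigma^2).
$$

(ii) The log Jacobian is $\frac12\sum_k\log\det\{(\lambda_k-B)(\lambda_k'-B)^{-1}\}$. Up to $o(1)$, it is a combination with bounded coefficients of $n^{-1/2}\operatorname{tr}(\lambda_k-B)^{-1}$ and $n^{-1}\operatorname{tr}(\lambda_k-B)^{-2}$. Replacing $B$ by $EE^T/n$ changes the traces by $O_P(1)$, because the two matrices differ by rank at most $2r$ and both resolvents are bounded. The resulting Wishart traces are deterministic up to $O_P(1)$, by (A.1) and Cauchy's formula. So this term is $c_n+o_P(1)$.

(iii) The remaining term is
$$
\Psi'(K')-\Psi(K)-\tfrac12\|N'-N_0'\|_F^2+\tfrac12\|N\|_F^2 .
$$
There are continuous functions $g_{1k},g_{2k}$ such that
$$
Z_k'=Z_k+n^{-1/2}\{g_{1k}(B)Z_k+g_{2k}(B)\bar y\}+O_P(1/n).
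$$
Corollary 2.2 applies with $y$ replaced by any fixed linear combination of $\varepsilon$ and the vectors $\sqrt nZ_k$. Under $P_\tau$ it applies to the $Z_k'$, which differ from the $Z_k$ by $o_P(1)$. Polarization therefore gives $N'=N+\Delta+o_P(1)$ under both laws, with $\Delta$ deterministic and independent of $N_0'$.

Also $\Psi'(K')-\Psi(K')=c_n+\frac12\operatorname{tr}\{\sqrt n(\Lambda'-\Lambda)N'\}$. By (3.7), the terms quadratic in $N$ cancel. What remains is
$$
c_n+\operatorname{tr}\{N(N_0'-N_*)\}+o_P(1),
$$
for a bounded deterministic $N_*$ independent of $N_0'$. Choose $N_0'=N_*$.

*Step 5: local asymptotic normality.* We have shown that $\log(dP_\tau/dP_0)=\tau\Xi_n+c_n+o_P(1)$ under both laws. Apply Lemma 3.1 conditionally on $(\Theta,\eta)$. It shows that $\Xi_n$ is tight under both laws and tends to $\mathcal N(0,V)$ under $P_0$.

The likelihood ratio cannot tend to infinity under $P_0$, or to zero under $P_\tau$, along any subsequence. Hence $c_n$ is bounded and the laws are mutually contiguous. Le Cam's first lemma then forces $c_n\to-\tau^2V/2$.

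Contiguity makes the likelihood ratios uniformly integrable under $P_0$. They are thus approximated in $L^1$ by truncations of $\exp(\tau\Xi_n-\tau^2V/2)$, which depends on the data alone. Conditioning on $(y,A)$ shows that the marginal log likelihood ratio is also $\tau\Xi_n-\tau^2V/2+o_P(1)$.

The marginal experiments are therefore locally asymptotically normal with information $V$. By (3.10), the estimand has derivative $V$ in $\tau$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk below by that of a centered normal error with variance $V^2/V=V$. Each prior gives $\mathcal U$ probability tending to one and $\ell$ is bounded, so the theorem follows. ∎

## 4. Very Weak Factors: The Limits of a Conservative Estimator

When all strengths are of a small order $\vartheta$, (3.2) gives $\rho\asymp\vartheta^{2r}$. This suggests that the degrees of freedom run out at $\vartheta\asymp n^{-1/(4r)}$. We now prove this, without assuming regularity.

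Let $P_*$ be the law of a pure noise matrix $A$, conditioned on $\|B\|\le4(1+h)^2$. The next lemma is proved in the Appendix.

**Lemma 4.1.** *Fix $\delta\in(0,1/2)$. There is $e_*>0$ with the following property. Let $0<e_1,\dots,e_r\le e\le e_*$, $\sigma^2>0$ and $v_1,\dots,v_r\ge0$, all possibly depending on $n$. Then there is a prior on $(\Theta,\eta)$ such that:*

1. *With probability tending to one, the strengths lie in $[h\min_ke_k/4,\ 4he]$ and $\sum_kw_k\le(1+\delta)\sum_kv_k$.*
2. *The marginal law of $(y,A)$ is within $O(e)+o(1)$ in total variation of the law given by*
$$
A\sim P_*,\qquad y\mid A\sim\mathcal N\{0,f(B)\},\qquad f(x)=\sigma^2+\sum_k\frac{v_k}{1-e_kx}.
$$

Fix $R>1$ and let $\vartheta=\vartheta_n\in(0,1]$. Let $\mathcal P_n$ be the class of models (1.1) with at most $r$ factors, all strengths in $[\vartheta,R]$, and $\sum_kw_k\le R\sigma^2$. Put
$$
\epsilon_n=\min(1,\ n^{-1/2}\vartheta^{-2r}).
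$$
Call an estimator *conservative* if $\sup_{\mathcal P_n}P\{\tilde\sigma^2<(1-\delta)\sigma^2\}\to0$ for every $\delta>0$. The unadjusted estimator $\|y\|^2/n$ is conservative, and its worst limiting inflation factor is $1+R$.

**Theorem 4.2.**

(a) *Some estimator satisfies $\tilde\sigma^2/\sigma^2-1=O_P(\epsilon_n)$ uniformly over $\mathcal P_n$.*

(b) *There is $c>0$ such that every estimator satisfies*
$$
\liminf_n\ \sup_{\mathcal P_n}P\{|\tilde\sigma^2/\sigma^2-1|>c\,\epsilon_n\}\ge1/4 .
$$

(c) *If $\vartheta=o(n^{-1/(4r)})$, then every conservative estimator satisfies $\sup_{\mathcal P_n}P\{\tilde\sigma^2>(1+R')\sigma^2\}\to1$ for each $R'<R$.*

*Proof.* For (a), use $\|y\|^2/n$ when $\epsilon_n=1$. Otherwise choose $\tilde\sigma^2\ge0$, $\tilde w_k\ge0$ and $\tilde\theta_k\in[\vartheta,R]$ whose moments $\tilde q_j$ minimize $\max_{j\le2r}|\tilde q_j-Q_j|$. By scaling we may take $\sigma=1$. Every sequence of parameters then has a convergent subsequence, so (2.3) holds uniformly. It follows that $\tilde q_j-q_j=O_P(n^{-1/2})$ uniformly.

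Consider the polynomial
$$
\sum_jc_jx^j=\prod_k(1-x/\theta_k)\prod_k(1-x/\tilde\theta_k).
$$
It equals one at zero and vanishes at all true and fitted strengths. Therefore $\tilde\sigma^2-\sigma^2=\sum_jc_j(\tilde q_j-q_j)$. Since $\sum_j|c_j|\le(2/\vartheta)^{2r}$, this proves (a).

For the lower bounds, fix $\omega\ge2$ and put
$$
e_j=4\vartheta\omega^{j-1}/h,\qquad l_j=\prod_{i\ne j}\frac{e_i}{e_i-e_j},\qquad j=1,\dots,2r .
$$
The number $l_j$ does not depend on $\vartheta$ or $n$, and its sign is $(-1)^{j-1}$. Partial fractions give
$$
1-\sum_{j=1}^{2r}\frac{l_j}{1-e_jx}=\prod_{j=1}^{2r}\frac{e_jx}{1-e_jx}.\tag{4.1}
$$

For small $\vartheta$ and any $d>0$, apply Lemma 4.1 twice. The first prior has $\sigma^2=1$ and uses the pairs $(e_j,dl_j)$ with $j$ odd. The second has $\sigma^2=1+d$ and uses $(e_j,d|l_j|)$ with $j$ even. By (4.1), their covariance functions satisfy
$$
1\le f_0\le f_1\le f_0+O(d\vartheta^{2r})\qquad\text{on }[0,4(1+h)^2].
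$$
The Kullback–Leibler divergence between the conditional normal laws is thus $O(nd^2\vartheta^{4r})$. The two marginal laws consequently differ in total variation by at most
$$
O(\sqrt n\,d\vartheta^{2r})+O(\vartheta)+o(1).\tag{4.2}
$$

For (b), take $\omega=2$ and $d=3c\epsilon_n$ with $c$ small. If $\vartheta$ is below a small constant, both priors concentrate on $\mathcal P_n$ and (4.2) is eventually less than $1/2$. No value is within relative error $d/3$ of both $1$ and $1+d$, so (b) follows. If $\vartheta$ exceeds that constant, then $\epsilon_n\asymp n^{-1/2}$, and (b) holds already in the normal scale family with no factors.

For (c), fix a positive $d\in(R',R)$. As $\omega\to\infty$, we have $l_1\to1$ and $l_j\to0$ for $j>1$. With $\omega$ large and $\delta$ small, both priors therefore concentrate on $\mathcal P_n$. Now (4.2) tends to zero. A conservative estimator exceeds $1+R'$ with probability tending to one under the second prior. It must then do so under the first, where $\sigma^2=1$. ∎

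## 5. Estimating the Variance in Applications: Unequal Error Variances

Suppose now that we observe $y$ and $A\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, where the $\sigma_j>0$ are unknown and unrestricted. Multiply the data on the left by a uniformly random orthogonal matrix. Estimate each $\sigma_j^2$ by the mean square of the first $n_0=\lceil n^{3/4}\rceil$ entries of its column. Standardize the remaining rows by these estimates, and compute (3.4) from them.

**Theorem 5.1.** *Suppose the parameters converge to a regular point and the columns of $\Theta$ satisfy $\max_j\|\Theta_j\|^2=o(\sqrt n)$. Then the conclusion of Theorem 3.2 holds for this estimator.*

*Proof.* With probability tending to one, the first $n_0$ rows of the rotated $U$ have squared operator norm at most $2n_0/n$. Condition on such a rotation. The remaining rows of $(y,A)$ follow (1.1) with the same $\sigma^2$ and the same limiting parameters, and we keep the notation $(y,A)$ for them.

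The standardized matrix is $A\operatorname{diag}(d_j)^{1/2}$. The $d_j$ are independent of each other and of $(y,A)$, and $n_0/d_j$ is a $\chi^2_{n_0}$ variable with noncentrality $o(n_0/\sqrt n)$. Hence, uniformly in $j$,
$$
\mathbb Ed_j=1+o(n^{-1/2}),\qquad \operatorname{Var}d_j=O(1/n_0),\qquad \max_j|d_j-1|=o_P(n^{-1/4}).
$$
By Lemma 2.1 on slightly larger discs, the inverse defining $Q$ is bounded on $\mathcal D$. A resolvent expansion shows that standardization changes $Q(t)$ by
$$
\gamma(t)\sum_j(d_j-1)p_j^2+o_P(n^{-1/2}),\qquad p=n^{-1}A^T\{1+ht-\gamma(t)B\}^{-1}y,\tag{5.1}
$$
where $\|p\|=O_P(1)$.

The projection of $p$ on the row space of $\Theta$ has $j$th coordinate of squared modulus at most $\|p\|^2\|\Theta_j\|^2/(nh\theta_r)=o_P(n^{-1/2})$. The law of the orthogonal part is invariant under rotations fixing that row space, so its sum of fourth powers is $O_P(1/n)$. Thus $\sum_j|p_j|^4=o_P(n^{-1/2})$.

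Given $(y,A)$, the sum in (5.1) therefore has mean $o_P(n^{-1/2})$ and variance $o_P(1/n)$. The same bounds hold after integration over $\partial\mathcal D$. By Cauchy's formula, the change in $Q$ is $o_P(n^{-1/2})$ uniformly on smaller discs. Expansion (2.2) persists, and the proof of Theorem 3.2 applies. ∎

The priors in Theorem 3.4 have $\max_j\|\Theta_j\|^2=O_P(\log n)$. So $\nu=n\rho^2$ is optimal in this setting too, and the $m$ additional unknown variances cost nothing to first order.

## 6. Discussion

A response that loads on a factor is itself a noisy measurement of that factor. This is why its error variance can be separated from factors that the eigenvalues of the other responses do not reveal. Whenever the variance estimate is consistent, the test of a regression coefficient has the same limiting level and power as the test with $\sigma$ known. By Theorem 4.2, uniformly consistent estimation is possible exactly when $\vartheta\,n^{1/(4r)}\to\infty$.

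The results assume normal errors, proportional dimensions and a fixed number of factors. The exact formula also requires a known $r$ and a regular parameter, whereas the rate requires only bounds on the rank and on the strengths and weights. Our degrees of freedom describe first-order precision, and we do not claim an exact $\chi^2$ or $t$ distribution in finite samples. The case $m/n\to\infty$, which is closer to the dimensions of AGEMAP, and the case of growing $r$ are not treated here.

## Appendix

*Proof of Lemma 2.1.* Direct calculation gives
$$
z=\frac1\gamma+\frac{h^2}{1-\gamma},\qquad z\gamma=1+ht,\qquad z(1-\gamma)=h^2+\frac ht .
$$
The first identity is the Marchenko–Pastur equation for $\gamma$.

We use two published facts. Let $nC$ be a white Wishart matrix of dimension $n-O(1)$ with $m-O(1)$ degrees of freedom. Then $\|C\|\to(1+h)^2$ in probability (Geman, 1980), and
$$
\operatorname{tr}(z-C)^{-1}=n\gamma+O_P(1)\tag{A.1}
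$$
uniformly for $z$ in compact sets disjoint from $[0,(1+h)^2]$ (Bai and Silverstein, 2004, Theorem 1.1 and Lemma 1.1).

Put $G(t)=(1+ht-\gamma C)^{-1}$. From (A.1), the resolvent identity, and the maximum principle at the removable singularities, we obtain uniformly on $\mathcal D$
$$
n^{-1}\operatorname{tr}G(t)=1+O_P(1/n),\qquad n^{-1}\operatorname{tr}G(t)G(s)=\frac1{1-ts}+o_P(1).\tag{A.2}
$$

Next we perform one step of the standard band reduction of a spiked matrix (see Bloemendal and Virág, 2016). Choose coordinates in which $U$ consists of the first $r$ basis vectors. Split the rows of $A$ into $A_1,A_2$ accordingly, and let $\varepsilon_2$ be the last $n-r$ entries of $\varepsilon$. Set
$$
S=A_1A_1^T/n=h^2I+h\hat T,\qquad \Gamma=A_2A_1^T(A_1A_1^T)^{-1/2},\qquad C=(A_2A_2^T-\Gamma\Gamma^T)/n .
$$
Given $A_1$, the matrix $\Omega=[\Gamma\ \ \varepsilon_2]$ is standard normal, and $nC$ is an independent Wishart matrix with $m-r$ degrees of freedom. Moreover,
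$$
B=\begin{pmatrix}0&0\\0&C\end{pmatrix}+\begin{pmatrix}S^{1/2}\\ \Gamma/\sqrt n\end{pmatrix}\begin{pmatrix}S^{1/2}\\ \Gamma/\sqrt n\end{pmatrix}^T .
$$

Let $M(t)=\Omega^TG(t)\Omega/n$. Conditionally on $C$, and in its eigenbasis, this is a sum of independent terms. By Lyapunov's theorem and (A.2), the finite-dimensional laws of $\sqrt n(M-I)$ converge to those of a centered Gaussian process $\mathcal M$ with
$$
\mathbb E\{v^T\mathcal M(t)v\}\{u^T\mathcal M(s)u\}=\frac{2(v^Tu)^2}{1-ts}.\tag{A.3}
$$
Conditional second moments are bounded on slightly larger discs, so Cauchy's formula gives tightness in the uniform norm.

Index the blocks of $M$ by $1$ for $\Gamma$ and $0$ for $\varepsilon_2$, and put $p=S^{1/2}\hat a/(1+ht)$. Woodbury's identity gives
$$
Q=\frac{\|\hat a\|^2}{1+ht}+\sigma^2M_{00}+\gamma\,(p+\sigma M_{10})^T(I-S/z-\gamma M_{11})^{-1}(p+\sigma M_{10}).\tag{A.4}
$$
At $M=I$, the matrix being inverted equals
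$$
\frac{h}{(h+t)(1+ht)}\,(I-t\hat T).
$$
Its inverse is bounded on $\mathcal D$ with probability tending to one. Since $M-I=O_P(n^{-1/2})$, the invertibility claim follows.

The value of (A.4) at $M=I$ is $\sigma^2+\hat a^T(I-t\hat T)^{-1}\hat a$. Its linear term in $M-I$ is $v(t)^T(M-I)v(t)$, where
$$
v(t)=\begin{pmatrix}t(I-t\hat T)^{-1}(I+\hat T/h)^{1/2}\hat a\\ \sigma\end{pmatrix}.
$$
The remainder is $O_P(1/n)$ uniformly. By (2.1), $v(t)$ has a deterministic limit and $v(t)^Tv(s)\to\kappa(t,s)$. The lemma now follows from (A.3). ∎

*Proof of Lemma 4.1.* Consider the measure
$$
\varphi(A)\exp\Big\{-\frac n2\sum_kZ_k^T(e_k^{-1}-B)Z_k\Big\}\,dZ\,dA
$$
and the sets
$$
\mathcal A=\{\|B\|\le4(1+h)^2\},\qquad \mathcal Z=\Big\{\big\|\big(Z_k^TZ_l/\sqrt{e_ke_l}\big)_{kl}-I\big\|\le\delta\Big\}.
$$
For small $e_*$, the restrictions of the measure to $\{Z\in\mathcal Z\}$ and to $\{A\in\mathcal A\}$ are finite. Normalize them to probability laws $P_{\mathcal Z}$ and $P_{\mathcal A}$. Under each, generate $y=\sqrt n\,Zb+\sigma\varepsilon$ with $b_k=(v_k/e_k)^{1/2}$.

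Under $P_{\mathcal Z}$, given $Z$, the columns of $A$ are independent $\mathcal N\{0,(I-ZZ^T)^{-1}\}$ vectors. So $P_{\mathcal Z}$ arises from a prior of the form (3.5). Claim 1 follows from $Z\in\mathcal Z$ and $LL^T/m\to I$. The column covariance is at most $2I$, so $P_{\mathcal Z}(\mathcal A)\to1$.

Under $P_{\mathcal A}$, given $A$, the $Z_k$ are independent $\mathcal N\{0,n^{-1}e_k(I-e_kB)^{-1}\}$ vectors. Thus $y\mid A\sim\mathcal N\{0,f(B)\}$ exactly. For small $e_*$, Chebyshev's inequality gives $P_{\mathcal A}(\mathcal Z)\to1$. The two laws have the same conditional law on $\mathcal Z\times\mathcal A$, so their total variation distance tends to zero.

Finally, under $P_{\mathcal A}$ the density of $A$ relative to $P_*$ is proportional to $\exp\Phi(A)$, where
$$
\Phi(A)=-\tfrac12\sum_k\log\det(I-e_kB),\qquad \nabla\Phi=n^{-1}\sum_ke_k(I-e_kB)^{-1}A .
$$
On the convex set $\mathcal A$, the gradient has Frobenius norm $O(e)$. Extend $\Phi$ to all matrices with the same Lipschitz constant. Gaussian concentration gives $\mathbb E\{\exp(\Phi-\mathbb E\Phi)-1\}^2=O(e^2)$ under $\varphi$. Since $\mathcal A$ has probability tending to one under $\varphi$, the law of $A$ is within $O(e)$ of $P_*$. This proves claim 2. ∎
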